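# Optimal approximation of combinatorial V-structure search via Unique Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** V-structure; causal discovery; hardness of approximation; semidefinite programming

## Abstract

Causal gene identification from small samples produces V-structures that contradict each other. Cai, Zhang, and Hao (2013) proposed to select a conflict-free subset of maximum likelihood. Their main theorem states that exact selection is NP-hard, and they asked for algorithms with performance guarantees. We determine the best possible guarantees. For both the ratio and the additive error of the log-likelihood gain, we characterize a threshold that a randomized polynomial-time algorithm approaches arbitrarily closely and that is NP-hard to beat. We also show that it is NP-hard to beat the explicit ratio $6\sqrt7-15\approx0.87451$, whereas $0.87414$ follows from a known MAX 2-AND algorithm. These hardness results hold even when all V-structures are unshielded and equally significant. They rely on the Unique Games Conjecture, for which a proof was released in a 2026 preprint.

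## 1. Introduction

Gene expression studies measure thousands of genes on few samples, so some of the independence tests run on such data are wrong. One symptom is a pair of V-structures that direct the same edge in opposite ways. Such conflicts must be resolved before causes can be told from effects.

Cai, Zhang, and Hao (2013) turned this step into an optimization problem: given V-structures with significance levels, find a conflict-free subset that maximizes a product likelihood $F$. Their Theorem 1 states that the problem is NP-hard. It does not say how close an efficient method can come to the optimum, and their greedy method has no guarantee.

A V-structure is a conjunction of two edge directions, so the problem is a special case of MAX 2-AND. Algorithms for MAX 2-AND therefore apply, but its hardness results do not carry over directly. The two literals of a clause must meet at a gene, and opposite literals belong to different genes. This structure can be exploited. Directing all edges along a random order of the genes keeps each V-structure with probability $1/3$, whereas a MAX 2-AND formula can have optimum $1/4$.

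We show that this extra freedom amounts to giving the genes independent random colors. The following results are the consequence. Their hardness parts use the Unique Games Theorem (OpenAI, 2026). Since that work is a preprint, they may also be read as conditional on the conjecture of Khot (2002).

1. **Exact thresholds (Theorem 1).** We identify the optimal ratio and the optimal additive error for the log-likelihood gain, with matching algorithms and hardness. Both are expressed through semidefinite integrality gaps. We do not obtain closed forms for them.
2. **Explicit hardness (Theorem 2).** It is NP-hard to beat the ratio $6\sqrt7-15$. It is also NP-hard to approximate $F$ within a factor $\exp((1/18-\varepsilon)W)$, where $W$ is the sum of the input log-odds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal ratio thus lies in $[0.87414,\,0.87451]$, strictly below that of MAX CUT.

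## 2. Related work

Conflict resolution is a recurring topic in constraint-based causal discovery. Ramsey (2016) inserts colliders greedily in order of $p$-value. Triantafillou and Tsamardinos (2015) rank conflicting constraints, and Hyttinen, Eberhardt, and Järvisalo (2014) use exact solvers. For the objective of Cai et al., we know of no earlier hardness of approximation. The orientation problems of Cardinal, Fiorini, and Joret (2008) and Borsik and Madarasi (2025) score indegrees rather than a prescribed list of edge pairs.

The closest algorithmic work concerns Boolean constraints. MAX CUT has a $0.87856$-approximation (Goemans & Williamson, 1995). MAX 2-AND has a $0.87414$-approximation (Brakensiek, Huang, Potechin, & Zwick, 2023), and Austrin (2010) proved Unique Games hardness at $0.87435$. Raghavendra (2008) characterized the threshold of every fixed finite constraint language. These hardness results allow constraints on arbitrary pairs of variables, which V-structure search does not.

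Our explicit bound uses Austrin's simpler two-configuration test, which gave him $0.87451$ for MAX 2-AND, within the reduction scheme of Khot, Kindler, Mossel, and O'Donnell (2007). The new point is that, with bias exactly $1/3$, the test stays sound against the larger class of strategies available in V-structure search. We derive this from the tournament inequality of Landau (1953). Related ideas appear in the elementary proof of a case of Borell's inequality at the same correlation by Kindler and O'Donnell (2012), and in the tournaments built from odd functions in voting theory (Mossel, 2010).

Our embedding of formulas uses small-bias sets in the style of Alon, Goldreich, Håstad, and Peralta (1992). It removes weights pseudorandomly, in the spirit of Crescenzi, Silvestri, and Trevisan (2001).

## 3. Preliminaries

An instance is a set $\mathbb S$ of V-structures $v\to u\leftarrow v'$, each on three distinct genes, with significance levels $s_i\in[1/2,1)$. We take this list as the input and do not study how it arises from samples. Its *skeleton* is the simple undirected graph of all edges that occur. A V-structure is *unshielded* if its two parents are not adjacent in the skeleton.

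Two V-structures *conflict* if they direct an edge in opposite ways. A set is therefore conflict-free exactly when some orientation of the skeleton contains all its members. As in Cai et al., acyclicity is not required. The task is to find a conflict-free $R\subseteq\mathbb S$ maximizing

$$F(R)=\prod_{i\in R}s_i\prod_{i\notin R}(1-s_i).\tag{1}$$

Put $w_i=\ln\frac{s_i}{1-s_i}$, $w(R)=\sum_{i\in R}w_i$ and $W=w(\mathbb S)$, and assume $W>0$. Then $F(R)=F(\emptyset)e^{w(R)}$. For an optimal set $R^*$, write $\mathrm{opt}(\mathbb S)=w(R^*)/W$. Errors from rounding the logarithms are absorbed into $\varepsilon$ below.

**Definition 1 (Guarantees).** An algorithm returning a conflict-free set $R$ has

- *gain ratio* $\alpha$ if always $w(R)\ge\alpha\,w(R^*)$;
- *deficit* $\beta$ if always $w(R)\ge w(R^*)-\beta W$, that is, $F(R)\ge e^{-\beta W}F(R^*)$;
- *loss ratio* $\rho$ if always $W-w(R)\le\rho\,(W-w(R^*))$.

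For randomized algorithms, $w(R)$ is replaced by its expectation.

The main proofs use three external results. A *unique game* is a bipartite graph with a permutation $\pi_{ab}$ of $[L]$ on each edge $(a,b)$. A labeling $\psi$ satisfies the edge if $\psi(a)=\pi_{ab}(\psi(b))$. The value of the game is the largest fraction of edges satisfied by a labeling.

**Fact A (conjectured by Khot, 2002; OpenAI, 2026).** For every $\eta\in(0,1/2)$ there is an $L$ for which it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.

Next, fix a finite domain and finitely many two-variable payoff functions with values in $[0,1]$. An instance $\Phi$ is a probability distribution on payoffs applied to pairs of distinct variables. Let $\mathrm{sdp}(\Phi)\ge\mathrm{opt}(\Phi)$ be the value of its basic semidefinite relaxation, and let $\Gamma(c)=\inf\{\mathrm{opt}(\Phi):\mathrm{sdp}(\Phi)\ge c\}$.

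**Fact B (Raghavendra, 2008; Raghavendra & Steurer, 2009).** Let $\eta>0$.

1. A randomized polynomial-time algorithm finds an assignment of expected value at least $\Gamma(\mathrm{sdp}(\Phi)-\eta)-\eta$.
2. Given Fact A, for every fixed $\Phi_0$ it is NP-hard to distinguish $\mathrm{opt}(\Phi)\ge\mathrm{sdp}(\Phi_0)-\eta$ from $\mathrm{opt}(\Phi)\le\mathrm{opt}(\Phi_0)+\eta$.

Finally, give $\{\pm1\}^L$ independent coordinates, all of mean $0$ or all of mean $1/3$. Let $\phi$ normalize a coordinate to mean $0$ and variance $1$. For $f(t)=\sum_S\hat f(S)\prod_{h\in S}\phi(t_h)$ and a parameter $\gamma$, define

$$\mathrm{Inf}^{\le D}_h(f)=\sum_{S\ni h,\ |S|\le D}\hat f(S)^2,\qquad f^\circ(\xi)=\sum_S(1-\gamma)^{|S|}\hat f(S)\prod_{h\in S}\xi_h .$$

Influences are convex in $f$. If $|f|\le1$, each is at most $1$ and their sum is at most $D$. Let $\tilde f$ be $f^\circ$ truncated to $[-1,1]$.

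**Fact C (invariance principle; Mossel, O'Donnell, & Oleszkiewicz, 2010, Section 3).** For every $\gamma\in(0,1/2)$ there are $D$ and $\tau>0$, independent of $L$, with the following property. If $|f|\le1$ and $\mathrm{Inf}_h^{\le D}(f)\le\tau$ for all $h$, then $\|f^\circ-\tilde f\|_2\le\gamma$ under the standard Gaussian measure on $\mathbb R^L$.

Functions satisfying these two hypotheses will be called *regular*.

## 4. Colored formulation and approximation thresholds

### 4.1. Colored assignments

A *formula* $\Phi$ is a probability distribution $(\mu_C)$ on distinct clauses $C=\ell\wedge\ell'$, where $\ell,\ell'$ are literals of different variables. We let the value of a literal depend on two colors, which stand for the two ends of an edge.

**Definition 2 (Colored assignment).** For a finite set $\Omega$, an *$\Omega$-assignment* gives each literal $\ell$ a table $A_\ell:\Omega^2\to[0,1]$ such that

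$$A_{\neg\ell}(j,i)=1-A_\ell(i,j).\tag{2}$$

With $i,j$ uniform in $\Omega$, its profiles and its value are

$$\bar A_\ell(i)=\mathbb E_jA_\ell(i,j),\qquad \mathrm{val}(A)=\sum_{C=\ell\wedge\ell'}\mu_C\,\mathbb E_i\big[\bar A_\ell(i)\bar A_{\ell'}(i)\big].$$

A *$k$-color assignment* has $\Omega=[k]$ and entries in $\{0,1\}$. The largest value of such an assignment is $\mathrm{opt}_k(\Phi)$.

The case $k=1$ is MAX 2-AND, and constant tables give $\mathrm{opt}_k\ge\mathrm{opt}_1\ge1/4$. The first lemma shows that a bounded number of colors is almost as good as any number.

**Lemma 1.** Every $\Omega$-assignment $A$ satisfies $\mathrm{val}(A)\le\mathrm{opt}_k(\Phi)+3/k$.

**Proof.** Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $\Omega$. For each variable $x$ and each pair $(i,j)$, independently set $B_x(i,j)=1$ with probability $A_x(\omega_i,\omega_j)$, and $0$ otherwise. Define $B_{\neg x}$ by (2). For a clause $\ell\wedge\ell'$ and distinct $i,j,j'$,

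$$\mathbb E\big[B_\ell(i,j)B_{\ell'}(i,j')\big]=\mathbb E_\omega\big[\bar A_\ell(\omega)\bar A_{\ell'}(\omega)\big].$$

Uniform indices $i,j,j'$ are distinct with probability at least $1-3/k$. Hence $\mathbb E\,\mathrm{val}(B)\ge\mathrm{val}(A)-3/k$. ∎

Now suppose that each ordered pair of adjacent genes has a literal $\lambda(u,v)$, with $\lambda(v,u)=\neg\lambda(u,v)$. We say that $v\to u\leftarrow v'$ *carries* the clause $\lambda(u,v)\wedge\lambda(u,v')$.

**Lemma 2.** From a $k$-color assignment $A$ one can efficiently sample an orientation that contains each V-structure carrying $\ell\wedge\ell'$ with probability $\mathbb E_i[\bar A_\ell(i)\bar A_{\ell'}(i)]$.

**Proof.** Give each gene $u$ an independent uniform color $i_u$. Direct $v\to u$ exactly when $A_{\lambda(u,v)}(i_u,i_v)=1$. By (2), each edge receives exactly one direction. The three genes of a V-structure have independent colors, which gives the stated probability. ∎

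### 4.2. From formulas to V-structures

We next embed an arbitrary formula in a skeleton on which no orientation does noticeably better than those of Lemma 2.

**Lemma 3.** Fix $\delta\in(0,1)$ and $s\in(1/2,1)$. A deterministic polynomial-time algorithm maps each formula $\Phi$ to a set $\mathbb S$ of unshielded V-structures, all of significance $s$, such that for every $k$,

$$\mathrm{opt}_k(\Phi)-\delta\le\mathrm{opt}(\mathbb S)\le\mathrm{opt}_k(\Phi)+3/k+\delta .$$

**Proof.** Let $\Phi$ have $n$ variables and $m$ clauses. Put $r=\lceil6/\delta\rceil$ and $d=4r^2$. Let $M$ be the least power of $3$ with $M\ge2mr$. Let $q$ be the least number of the form $3^{2j+1}$ with

$$q\ge nd,\qquad \sqrt q\ge\max\{2r^2+1,\ 8mrM\}.$$

All these numbers are polynomially bounded. Let $Q$ be the set of nonzero squares of $\mathbb F_q$, and let $\chi$ be a nontrivial additive character. Since $q\equiv3\pmod4$, the sets $Q$ and $-Q$ are disjoint.

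**The graph.** The gene set is $V=\mathbb F_q^3$. Choose pairwise disjoint sets $J_x\subseteq\mathbb F_q$ of size $d$, one for each variable, and put

$$\Sigma_x=\{a(1,b,b^2):a\in Q,\ b\in J_x\},\qquad\Sigma_{\neg x}=-\Sigma_x .$$

These $2n$ sets are pairwise disjoint and do not contain $0$. For $\sigma\in\Sigma_\ell$, join $u$ to $u+\sigma$ and set $\lambda(u,u+\sigma)=\ell$. Write $a(\sigma)\in Q$ for the parameter $a$ of $\sigma$. Each element of $Q$ is the parameter of exactly $d$ members of $\Sigma_\ell$.

For $0\ne\xi\in V$, the polynomial $\xi\cdot(1,b,b^2)$ has at most two roots $b$. For $c\neq0$, the quadratic Gauss sum gives $|\sum_{a\in Q}\chi(ac)|\le(\sqrt q+1)/2$. Therefore

$$\big|\mathbb E_{\sigma\in\Sigma_x}\chi(\xi\cdot\sigma)\big|\le\frac2d+\frac1{\sqrt q-1}\le\frac1{r^2}.$$

Let $U,U'\subseteq V$ have densities $\nu,\nu'$. Expanding their indicators in characters and using Cauchy–Schwarz and Parseval, we obtain

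$$\Big|\Pr_{u\in V,\,\sigma\in\Sigma_x}[u\in U,\ u+\sigma\in U']-\nu\nu'\Big|\le r^{-2}\sqrt{\nu\nu'}.\tag{3}$$

**The V-structures.** Fix an additive subgroup of $\mathbb F_q$ of index $M$. For each clause $C=\ell\wedge\ell'$, let $T_C$ be a union of $\lceil\mu_CM\rceil$ of its cosets. Let $\mathbb S_C$ consist of all

$$u+\sigma\to u\leftarrow u+\sigma'\qquad\text{with }u\in V,\ \sigma\in\Sigma_\ell,\ \sigma'\in\Sigma_{\ell'},\ a(\sigma)a(\sigma')\in T_C .$$

Each of these carries $C$. Let $\mathbb S$ be the union of the disjoint sets $\mathbb S_C$.

The vectors $\sigma,\sigma'$ have different parameters $b$, and any three distinct vectors $(1,b,b^2)$ are linearly independent. Thus $\sigma-\sigma'$ is not a multiple of any such vector. The two parents are therefore distinct and nonadjacent.

**Counting.** The indicator of $T_C$ is the constant $|T_C|/q$ plus fewer than $M$ characters $y\mapsto\chi(cy)$ with $c\ne0$, each with a coefficient of modulus at most $1$. For $c\ne0$, the matrix $(\chi(caa'))_{a,a'\in\mathbb F_q}$ has operator norm $\sqrt q$. Hence, for all $f,g:Q\to[0,1]$,

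$$\Big|\mathbb E_{a,a'\in Q}\big[f(a)g(a')\mathbf 1_{T_C}(aa')\big]-\mu_C\,\mathbb Ef\,\mathbb Eg\Big|\le\frac1M+\frac{M\sqrt q}{|Q|}\le\frac1{mr}.\tag{4}$$

Put $Z=|V|(d|Q|)^2$. Taking $f=g=1$ gives

$$\big||\mathbb S_C|/Z-\mu_C\big|\le\frac1{mr},\qquad\big||\mathbb S|/Z-1\big|\le\frac1r.\tag{5}$$

Consider any orientation of the graph, and let $N$ be the number of members of $\mathbb S$ that it contains. By (5), $N/|\mathbb S|$ and $N/Z$ differ by at most $1/r$.

Let $P_\ell(u)$ be the fraction of $\sigma\in\Sigma_\ell$ for which $u+\sigma\to u$. For each gene $u$ and clause $\ell\wedge\ell'$, apply (4) with $f(a)$ equal to this fraction among the $\sigma$ with $a(\sigma)=a$, and with $g$ defined likewise for $\ell'$. Averaging over $u$ and summing over the clauses yields

$$\Big|\frac N{|\mathbb S|}-\sum_{C=\ell\wedge\ell'}\mu_C\,\mathbb E_u[P_\ell(u)P_{\ell'}(u)]\Big|\le\frac2r.\tag{6}$$

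**Lower bound.** Apply Lemma 2 to an optimal $k$-color assignment. By (5), $\mathbb E N/Z\ge\mathrm{opt}_k(\Phi)-1/r$. Thus $\mathrm{opt}(\mathbb S)\ge\mathrm{opt}_k(\Phi)-2/r$.

**Upper bound.** Fix an orientation. We construct a $V$-assignment whose profiles approximate the functions $P_\ell$.

Fix a variable $x$ and divide $[0,1]$ into $r$ intervals of length $1/r$. Partition $V$ into $U_1,\dots,U_r$ according to the interval containing $P_x(u)$. Partition it into $U'_1,\dots,U'_r$ in the same way using $P_{\neg x}(u)$. Denote the densities by $\nu_i$ and $\nu'_j$.

For uniform $u\in V$ and $\sigma\in\Sigma_x$, let $e_{ij}$ be the probability that $u\in U_i$ and $u+\sigma\in U'_j$. Let $K_{ij}$ be the probability of $u+\sigma\to u$ conditioned on that event, or $0$ if $e_{ij}=0$. By (3) and Cauchy–Schwarz,

$$\sum_{i,j}|e_{ij}-\nu_i\nu'_j|\le r^{-2}\sum_i\sqrt{\nu_i}\sum_j\sqrt{\nu'_j}\le\frac1r.\tag{7}$$

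Set $A_x=K_{ij}$ on $U_i\times U'_j$, and define $A_{\neg x}$ by (2). Then:

- on a nonempty $U_i$, the profile $\bar A_x$ equals $\sum_j\nu'_jK_{ij}$, while $P_x$ has mean $\nu_i^{-1}\sum_je_{ij}K_{ij}$;
- on a nonempty $U'_j$, the profile $\bar A_{\neg x}$ equals $\sum_i\nu_i(1-K_{ij})$, while $P_{\neg x}$ has mean $(\nu'_j)^{-1}\sum_ie_{ij}(1-K_{ij})$.

On each of its classes, $P_\ell$ is within $1/r$ of its mean. With (7), this gives $\mathbb E_u|\bar A_\ell(u)-P_\ell(u)|\le2/r$ for $\ell=x$ and for $\ell=\neg x$.

Carry out this construction for every variable. By (6) and Lemma 1,

$$N/|\mathbb S|\le\mathrm{val}(A)+6/r\le\mathrm{opt}_k(\Phi)+3/k+\delta .\qquad∎$$

### 4.3. Optimal algorithms

For fixed $k$, computing $\mathrm{opt}_k$ is a constraint problem of the kind in Fact B. Its domain is $\{0,1\}^{k\times k}$, and it has four payoff functions, one for each sign pattern of a clause. Let $\mathrm{sdp}_k$ be its basic relaxation, and define

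$$\alpha_k=\inf_\Phi\frac{\mathrm{opt}_k(\Phi)}{\mathrm{sdp}_k(\Phi)},\qquad\beta_k=\sup_\Phi\big(\mathrm{sdp}_k(\Phi)-\mathrm{opt}_k(\Phi)\big),$$

$$\alpha^*=\sup_k\alpha_k,\qquad\beta^*=\inf_k\beta_k .$$

**Theorem 1.** Let $\varepsilon>0$.

1. V-structure search has a randomized polynomial-time algorithm with gain ratio $\alpha^*-\varepsilon$, and one with deficit $\beta^*+\varepsilon$.
2. Given Fact A, it is NP-hard to achieve gain ratio $\alpha^*+\varepsilon$ or deficit $\beta^*-\varepsilon$. This holds even for unshielded V-structures with any fixed common significance $s\in(1/2,1)$.

**Proof.** For part 1, introduce one variable for each skeleton edge, and let $\lambda(u,v)$ be the literal that asserts $v\to u$. Let $\Phi_{\mathbb S}$ give weight $w_i/W$ to the clause carried by the $i$th V-structure. Then

$$\mathrm{sdp}_k(\Phi_{\mathbb S})\ge\mathrm{opt}_k(\Phi_{\mathbb S})\ge\mathrm{opt}_1(\Phi_{\mathbb S})=\mathrm{opt}(\mathbb S)\ge1/4 .$$

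Run the algorithm of Fact B for $k$ colors, apply Lemma 2, and return all V-structures contained in the resulting orientation. Since $\Gamma(c)\ge\max\{\alpha_kc,\ c-\beta_k\}$, the output $R$ satisfies

$$\mathbb E\,w(R)/W\ge\max\big\{(\alpha_k-8\eta)\,\mathrm{opt}(\mathbb S),\ \ \mathrm{opt}(\mathbb S)-\beta_k-2\eta\big\}.$$

Take $\eta=\varepsilon/16$, and fix $k$ with $\alpha_k\ge\alpha^*-\varepsilon/2$ or with $\beta_k\le\beta^*+\varepsilon/2$, respectively.

For part 2, fix $k$, $\eta$ and a formula $\Phi_0$. Put $c=\mathrm{sdp}_k(\Phi_0)\ge1/4$ and $c'=\mathrm{opt}_k(\Phi_0)$. Apply Fact B and then Lemma 3 with $\delta=\eta$. On instances of the stated form, it is NP-hard to distinguish

$$\mathrm{opt}(\mathbb S)\ge c-2\eta\qquad\text{from}\qquad\mathrm{opt}(\mathbb S)\le c'+3/k+2\eta .$$

We can choose $\Phi_0$ with $c'/c\le\alpha_k+\eta\le\alpha^*+\eta$. The ratio of the two bounds is then at most $\alpha^*+O(\eta+1/k)$, with an absolute implied constant. Alternatively, we can choose $\Phi_0$ with $c-c'\ge\beta_k-\eta\ge\beta^*-\eta$. The difference of the bounds is then at least $\beta^*-5\eta-3/k$. Taking $k$ large and $\eta$ small proves both claims. ∎

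### 4.4. A tournament inequality

To obtain numerical bounds, we need hard formulas on which colors do not help. The tool is a continuous form of Landau's inequality.

**Lemma 4.** Let $X,Y$ be independent and identically distributed. Let $\theta$ be a measurable function with $|\theta|\le1$ and $\theta(y,x)=-\theta(x,y)$. Then $H(X)=\mathbb E[\theta(X,Y)\mid X]$ satisfies

$$\mathbb E|\kappa+H(X)|\le\frac{1+\kappa^2}2\qquad\text{for every real }\kappa .$$

**Proof.** Let $U=\{x:\kappa+H(x)>0\}$, and write $\Pr[X\in U]=(1+c)/2$. By antisymmetry, $\mathbb EH=0$, and the pairs with both points in $U$ contribute zero to $\mathbb E[H\mathbf 1_U]$. Hence

$$\mathbb E[H\mathbf 1_U]\le\Pr[X\in U,\ Y\notin U]=\frac{1-c^2}4.$$

It follows that

$$\mathbb E|\kappa+H|=\mathbb E[(\kappa+H)(2\cdot\mathbf 1_U-1)]\le\kappa c+\frac{1-c^2}2\le\frac{1+\kappa^2}2.\qquad∎$$

From now on, $z,t\in\{\pm1\}^L$ are random vectors whose coordinate pairs are independent, with

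$$(z_h,t_h)=(1,1),\ (-1,1),\ (-1,-1)\quad\text{with probabilities}\quad\tfrac12,\ \tfrac16,\ \tfrac13 .\tag{8}$$

Then $\mathbb Ez_h=0$, $\mathbb Et_h=1/3$ and $\mathbb Ez_ht_h=2/3$, so the correlation of $z_h$ and $t_h$ is exactly $1/\sqrt2$. At this correlation, a color and a Gaussian vector together can act as one player of a tournament.

**Lemma 5.** For $i,j\in[k]$, let $f_{ij}(z)$ and $g_i(t)$ be regular functions with $f_{ji}(-z)=-f_{ij}(z)$. Put $f_i=\mathbb E_jf_{ij}$. For $|\kappa|\le1$,

$$\mathbb E_{i,z,t}\big[(\kappa+f_i(z))\,g_i(t)\big]\le\frac{1+\kappa^2}2+6\gamma .$$

**Proof.** Let $\zeta,\zeta'$ be independent standard Gaussian vectors, and put $\xi=(\zeta-\zeta')/\sqrt2$. Then $\xi$ is standard Gaussian, and $\xi_h,\zeta_h$ have correlation $1/\sqrt2$. For each $i$,

$$\mathbb E[(\kappa+f_i(z))g_i(t)]=\kappa\,\hat g_i(\emptyset)+\sum_S2^{-|S|/2}\hat f_i(S)\hat g_i(S).$$

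The quantity $\mathbb E[(\kappa+f_i^\circ(\xi))g_i^\circ(\zeta)]$ has the same expansion with an extra factor $(1-\gamma)^{2|S|}$ in the sum. By Cauchy–Schwarz, the two differ by at most $\max_{n\ge0}2n\gamma\,2^{-n/2}\le3\gamma$.

We now apply Fact C. Replacing $g_i^\circ$ by $\tilde g_i$ costs at most $2\gamma$, because $\|\kappa+f_i^\circ\|_2\le2$. Replacing $f_i^\circ=\mathbb E_jf^\circ_{ij}$ by $\mathbb E_j\tilde f_{ij}$ then costs at most $\gamma$. So the left side of the claim is at most

$$6\gamma+\mathbb E_{i,\zeta}\Big|\kappa+\mathbb E_{j,\zeta'}\,\tilde f_{ij}\Big(\frac{\zeta-\zeta'}{\sqrt2}\Big)\Big| .$$

The hypothesis says that $(-1)^{|S|}\hat f_{ji}(S)=-\hat f_{ij}(S)$ for all $S$. Truncation is an odd map, so $\tilde f_{ji}(-\xi)=-\tilde f_{ij}(\xi)$. Thus $\tilde f_{ij}((\zeta-\zeta')/\sqrt2)$ is an antisymmetric function of the independent, identically distributed points $X=(i,\zeta)$ and $Y=(j,\zeta')$. Lemma 4 completes the proof. ∎

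### 4.5. Explicit hardness

**Theorem 2.** Assume Fact A. Fix a rational $\kappa\in[0,1)$, a significance $s\in(1/2,1)$ and a sufficiently small $\varepsilon>0$. For sets $\mathbb S$ of unshielded V-structures of significance $s$, it is NP-hard to distinguish

$$\mathrm{opt}(\mathbb S)\ge\frac{5+\kappa}{12}-\varepsilon\qquad\text{from}\qquad\mathrm{opt}(\mathbb S)\le\frac{3+\kappa^2}8+\varepsilon .$$

In particular, on such instances it is NP-hard to achieve any constant

- gain ratio greater than $6\sqrt7-15=0.874507\ldots$;
- deficit less than $1/18$;
- loss ratio less than $21-6\sqrt{11}=1.100251\ldots$.

**Proof.** Put $k=\lceil12/\varepsilon\rceil$, $\gamma=\varepsilon/6$ and $p=(1+\kappa)/2$. Take $D,\tau$ from Fact C. Choose $\eta\le\varepsilon/4$ with $8k^2D\eta/\tau^2\le\varepsilon/4$, and start from a unique game as in Fact A.

**The formula.** For each right vertex $b$, introduce literals $x_{b,z}$ and $y_{b,t}$ indexed by $z,t\in\{\pm1\}^L$. The only identification among them is $x_{b,-z}=\neg x_{b,z}$. Write $(z\circ\pi)_h=z_{\pi(h)}$.

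Choose a uniform edge $(a,b)$, an independent uniform neighbor $b'$ of $a$, and $(z,t)$ as in (8). Output the clause

$$\begin{cases}x_{b,\,z\circ\pi_{ab}}\ \wedge\ y_{b',\,t\circ\pi_{ab'}}&\text{with probability }p,\\[2pt]\neg x_{b,\,z\circ\pi_{ab}}\ \wedge\ \neg y_{b',\,t\circ\pi_{ab'}}&\text{with probability }1-p.\end{cases}$$

This distribution is a formula $\Phi$ of polynomial size. Let $\mathbb S$ be its image under Lemma 3 with $\delta=\varepsilon/4$.

**Completeness.** Suppose that $\psi$ satisfies at least a $1-\eta$ fraction of the edges. Make $x_{b,z}$ true when $z_{\psi(b)}=1$, and $y_{b,t}$ true when $t_{\psi(b)}=1$. With probability at least $1-2\eta$, both sampled edges are satisfied. In that case both literals read coordinate $\psi(a)$, and by (8) the clause holds with probability

$$\frac p2+\frac{1-p}3=\frac{5+\kappa}{12}.$$

Hence $\mathrm{opt}(\mathbb S)\ge\mathrm{opt}_1(\Phi)-\delta\ge(5+\kappa)/12-\varepsilon$.

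**Soundness.** Suppose that the game has value at most $\eta$, and let $A$ be any $k$-color assignment. For a right vertex $b$, put

$$f^b_{ij}(z)=2A_{x_{b,z}}(i,j)-1,\qquad g^b_{ij}(t)=2A_{y_{b,t}}(i,j)-1 .$$

For a left vertex $a$, average over its neighbors:

$$f^a_{ij}(z)=\mathbb E_bf^b_{ij}(z\circ\pi_{ab}),\qquad g^a_{ij}(t)=\mathbb E_bg^b_{ij}(t\circ\pi_{ab}).$$

Call $a$ *bad* if one of its $2k^2$ functions is not regular.

We first show that bad vertices are rare. Label each bad $a$ by a coordinate $h$ with $\mathrm{Inf}^{\le D}_h>\tau$ for one of its functions. For each $b$, list the coordinates with $\mathrm{Inf}^{\le D}\ge\tau/2$ for one of its functions. This list has at most $4k^2D/\tau$ members. Label $b$ by a uniform member of its list if there is one, and label all remaining vertices arbitrarily.

Influences are convex and at most $1$. So, for a bad $a$ with label $h$, at least a $\tau/2$ fraction of the neighbors $b$ have $\pi_{ab}^{-1}(h)$ on their lists. The expected fraction of satisfied edges is therefore at least $\Pr[a\text{ bad}]\cdot\tau^2/(8k^2D)$. It is also at most $\eta$, so $\Pr[a\text{ bad}]\le\varepsilon/4$.

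Now fix a vertex $a$ that is not bad, and drop the superscript. By (2) and the identification of literals, $f_{ji}(-z)=-f_{ij}(z)$. Put

$$f_i=\mathbb E_jf_{ij},\qquad g_i=\mathbb E_jg_{ij},\qquad g'_i=-\mathbb E_jg_{ji}.$$

The functions $g_i$ and $g'_i$ are regular by convexity. Given $a$, the neighbors $b,b'$ are independent. The value of $A$ conditioned on $a$ therefore satisfies

$$4\,\mathrm{val}_a=p\,\mathbb E\big[(1+f_i(z))(1+g_i(t))\big]+(1-p)\,\mathbb E\big[(1+f_i(-z))(1+g'_i(t))\big],$$

where all expectations are over $i,z,t$.

Antisymmetry gives $\mathbb Ef_i(z)=\mathbb Ef_i(-z)=0$. Also $\mathbb Eg'_i=-\mathbb Eg_i$, so

$$p\,\mathbb Eg_i+(1-p)\,\mathbb Eg'_i=\kappa\,\mathbb Eg_i=p\kappa\,\mathbb Eg_i-(1-p)\kappa\,\mathbb Eg'_i .$$

Consequently,

$$4\,\mathrm{val}_a=1+p\,\mathbb E\big[(\kappa+f_i(z))g_i(t)\big]+(1-p)\,\mathbb E\big[(-\kappa+f_i(-z))g'_i(t)\big].$$

Lemma 5 applies to both expectations, because the functions $z\mapsto f_{ij}(-z)$ are also regular and obey the same antisymmetry. Hence $\mathrm{val}_a\le(3+\kappa^2)/8+\varepsilon/4$.

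Adding the bad vertices gives $\mathrm{opt}_k(\Phi)\le(3+\kappa^2)/8+\varepsilon/2$. Lemma 3 then gives $\mathrm{opt}(\mathbb S)\le(3+\kappa^2)/8+\varepsilon$.

**The three constants.** As $\varepsilon\to0$, the gaps for the gain ratio, the deficit and the loss ratio tend to

$$\frac{3(3+\kappa^2)}{2(5+\kappa)},\qquad\frac{(1-\kappa)(1+3\kappa)}{24},\qquad\frac{3(5-\kappa^2)}{2(7-\kappa)} .$$

At $\kappa=2\sqrt7-5$, $\kappa=1/3$ and $\kappa=7-2\sqrt{11}$, respectively, these equal $6\sqrt7-15$, $1/18$ and $21-6\sqrt{11}$. By continuity, rational values of $\kappa$ come arbitrarily close. ∎

## 5. Comparison of bounds

**Known algorithms.** Applying the MAX 2-AND algorithm of Brakensiek et al. (2023, Theorem 1.4) to $\Phi_{\mathbb S}$ gives gain ratio $0.87414$. Negating the clauses turns the discarded weight into a MIN 2-SAT objective, so the algorithm of Avidor and Zwick (2005) gives loss ratio $1.1037$. If $c=\mathrm{opt}(\mathbb S)$, the better of the two outputs has deficit at most

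$$\min\{0.12586\,c,\ 0.1037(1-c)\}<0.0569.$$

Theorem 2 is therefore close to optimal in all three measures.

| Measure | Achieved by known algorithms | NP-hard to beat, given Fact A | Threshold in Theorem 1 |
|---|---|---|---|
| Gain ratio | $0.87414$ | $6\sqrt7-15\approx0.87451$ | $\alpha^*$ |
| Deficit | $0.0569$ | $1/18\approx0.0556$ | $\beta^*$ |
| Loss ratio | $1.1037$ | $21-6\sqrt{11}\approx1.1003$ | not treated |

Given Fact A and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, comparing each algorithm with each hardness result yields

$$0.87414\le\alpha^*\le6\sqrt7-15,\qquad 1/18\le\beta^*\le0.0569 .$$

**The greedy method.** Repeatedly deleting the least significant V-structure, as Cai et al. do, has no positive gain ratio. Take $v\to u\leftarrow v'$ with weight $2$, together with $n$ V-structures $u\to v\leftarrow v_j$ of weight $1$. The greedy method retains weight $2$, while weight $n$ is feasible.

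## 6. Conclusions and discussion

Up to an arbitrarily small additive error, V-structure search is equivalent to MAX 2-AND with colored assignments and sufficiently many colors. With the Unique Games Theorem, this equivalence turns NP-hardness of exact optimization into matching upper and lower bounds on approximation. The tournament inequality then confines the optimal gain ratio to an interval shorter than $0.0004$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not decided whether $\alpha^*$ equals the threshold of MAX 2-AND. Lemma 5 is specific to correlation $1/\sqrt2$ and does not cover Austrin's finer test. The algorithms of Theorem 1 also have very large constants, so the algorithms cited in Section 5 are the natural ones to try on gene data.

## Appendix. Hardness without Unique Games

The proof of Theorem 1 in Cai et al. (2013) sketches a reduction from independent set, in which graph edges become conflicts. Not every graph is a conflict graph. All V-structures that conflict with a given one through the same edge share their collider, so they do not conflict with each other. In particular, no four V-structures are pairwise in conflict. The standard device of subdividing each edge twice (Poljak, 1974) avoids this difficulty and gives a stronger conclusion without Fact A.

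**Proposition.** Maximizing $w(R)$ is APX-hard, even for unshielded V-structures of equal significance on skeletons of maximum degree $4$.

**Proof.** Let $G$ be a cubic graph with edge set $E$ and independence number $\iota$. Create genes $a_v,b_v,c_v$ for each vertex $v$. Take the V-structures $X_v=(a_v\to c_v\leftarrow b_v)$ and, for each ordered adjacent pair $(v,u)$, the V-structure $Y_{vu}=(c_v\to a_v\leftarrow a_u)$. All are unshielded, and the skeleton has maximum degree $4$. The conflicting pairs are exactly $\{X_v,Y_{vu}\}$ and $\{Y_{vu},Y_{uv}\}$.

An independent set $I$ gives a conflict-free set of size $|I|+|E|$: take $X_v$ for $v\in I$ and, on each edge, one $Y_{vu}$ with $v\notin I$.

Conversely, let $R$ be conflict-free and put $I=\{v:X_v\in R\}$. Each edge contributes at most one $Y$ to $R$, and an edge inside $I$ contributes none. Deleting one end of each edge inside $I$ leaves an independent set of size at least $|R|-|E|$.

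The optimum size is thus $\iota+|E|$, and $|E|\le6\iota$ in a cubic graph. A gain ratio of $1-\varepsilon$ would give an independent set of size at least $(1-7\varepsilon)\iota$. Independent set is APX-hard on cubic graphs (Alimonti & Kann, 2000), which proves the claim. ∎

## References

Alimonti, P., & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 123–134.

Alon, N., Goldreich, O., Håstad, J., & Peralta, R. (1992). Simple constructions of almost k-wise independent random variables. *Random Structures & Algorithms*, 3, 289–304.

Austrin, P. (2010). Towards sharp inapproximability for any 2-CSP. *SIAM Journal on Computing*, 39, 2430–2463.

Avidor, A., & Zwick, U. (2005). Approximating MIN 2-SAT and MIN 3-SAT. *Theory of Computing Systems*, 38, 329–345.

Borsik, N. A., & Madarasi, P. (2025). Separable convex optimization over indegree polytopes. arXiv:2509.06182.

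Brakensiek, J., Huang, N., Potechin, A., & Zwick, U. (2023). Separating MAX 2-AND, MAX DI-CUT and MAX CUT. In *FOCS*. arXiv:2212.11191.

Cai, R., Zhang, Z., & Hao, Z. (2013). Causal gene identification using combinatorial V-structure search. *Neural Networks*, 43, 63–71.

Cardinal, J., Fiorini, S., & Joret, G. (2008). Minimum entropy orientations. arXiv:0802.1237.

Crescenzi, P., Silvestri, R., & Trevisan, L. (2001). On weighted vs unweighted versions of combinatorial optimization problems. *Information and Computation*, 167, 10–26.

Goemans, M. X., & Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1115–1145.

Hyttinen, A., Eberhardt, F., & Järvisalo, M. (2014). Constraint-based causal discovery: Conflict resolution with answer set programming. In *UAI*.

Khot, S. (2002). On the power of unique 2-prover 1-round games. In *STOC*.

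Khot, S., Kindler, G., Mossel, E., & O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 319–357.

Kindler, G., & O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. In *CCC*.

Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15, 143–148.

Mossel, E. (2010). Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19, 1713–1756.

Mossel, E., O'Donnell, R., & Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171, 295–341.

OpenAI (2026). The Unique Games Theorem. Preprint, 23 September 2026, with a Lean formalization. github.com/openai/math.

Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15, 307–309.

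Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In *STOC*.

Raghavendra, P., & Steurer, D. (2009). How to round any CSP. In *FOCS*.

Ramsey, J. (2016). Improving accuracy and scalability of the PC algorithm by maximizing p-value. arXiv:1610.00378.

Triantafillou, S., & Tsamardinos, I. (2015). Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research*, 16, 2147–2205.
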